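\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vp}{\varphi}
\newcommand{\vi}{\varphi_\infty}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Local stabilization of nonlinear two-phase channel flows\\ by a tangential actuator on one wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Cahn--Hilliard--Navier--Stokes system in a three-dimensional periodic channel, near a Poiseuille flow carrying a nonconstant layered concentration profile. Assume that the profile is linearly stable for the one-dimensional Cahn--Hilliard equation, with spectral gap $\gamma_0$; the antisymmetric two-layer profile always is. We prove that a feedback acting only on the streamwise velocity at one wall then stabilizes the nonlinear system locally, at every exponential rate below $\gamma_0$, for perturbations of zero mass. No further condition is placed on the positive coefficients or on the spectrum. The feedback is finite-dimensional, sampled in time and H\"older continuous, and the decay estimate involves the square root of the initial perturbation. In explicit examples the linearized system cannot be stabilized by this actuation, and the square root is optimal. With two more scalar inputs, acting uniformly on the concentration at the same wall, every nonconstant layered profile is locally stabilized at every rate.
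\end{abstract}

\section{Presentation of the model and the main results}

We consider a mixture of two viscous incompressible fluids, driven along a channel by a constant pressure gradient. The domain is
$\mathcal O=(\mathbb R/L_x\mathbb Z)\times(0,1)\times(\mathbb R/L_z\mathbb Z)$, with coordinates $(x,y,z)$, and we write $x'=(x,z)$. The velocity $\bu=(u,v,w)$, the periodic part $p$ of the pressure and the concentration $\vp$ obey model H of Hohenberg and Halperin \cite{HH} (see Boyer \cite{Bo} for its analysis in a channel):
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla p=\kappa\mu\nabla\vp+2\nu C_Ue_1,\qquad \dv\bu=0,\\[2pt]
\vp_t+\bu\cdot\nabla\vp=\rho_0\Delta\mu,\qquad \mu=-\ve\Delta\vp+\alpha F'(\vp),
\end{array}\right.
\end{equation}
where $F(\vp)=\frac14(\vp^2-1)^2$. The constants $\nu,\kappa,\rho_0,\ve,\alpha,C_U,L_x,L_z$ are arbitrary positive numbers. The boundary conditions are
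\begin{equation}\label{bc}
\left\{\begin{array}{llll}
\bu=(\bS(t,x,z),0,0),&\vp_y=\Theta(t),&(\Delta\vp)_y=J(t)&\text{at }y=0,\\
\bu=0,&\vp_y=0,&(\Delta\vp)_y=0&\text{at }y=1.
\end{array}\right.
\end{equation}
In the main theorem $\Theta=J=0$, so the streamwise wall velocity $\bS$ is the only input.

Boundary stabilization of this model was first studied by Munteanu \cite{M}, by the method of \cite{Mb}, with the streamwise velocity actuated on both walls. The main theorem of \cite{M} asserts exponential decay, at an unspecified rate, for a simplified linear system. In that system the coefficient $F''$ is replaced by its mean, which is assumed nonnegative, and the target concentration is replaced by its antisymmetric part. The unstable eigenvalues are assumed simple or semisimple. The strongest later result known to us is due to Krstic and Munteanu \cite{KM}. They stabilize the exact linearization in two dimensions, about any layered equilibrium and at any rate. They use four $x$-dependent inputs at one wall: both velocity components, $\vp_y$ and $\vp_{yyy}$. For interior feedback in Cahn--Hilliard systems without flow, see \cite{BCGM}. Here we treat the nonlinear three-dimensional system itself, with only one of the two actuators of \cite{M}.

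The target is the Poiseuille flow $(U,0,0)$, $U(y)=C_Uy(1-y)$, together with a \emph{nonconstant} solution $\vi(y)$ of
\begin{equation}\label{prof}
-\ve\vi''+\alpha F'(\vi)=\text{const}\ \text{ in }(0,1),\qquad \vi'(0)=\vi'(1)=0 .
\end{equation}
By uniqueness for the Cauchy problem,
\begin{equation}\label{nd}
\vi''(0)\neq0 .
\end{equation}
The spectral gap of the one-dimensional Cahn--Hilliard equation at $\vi$ is
\begin{equation}\label{gap}
\gamma_0:=\inf\left\{\frac{\rho_0\int_0^1\big(\ve f'^2+\alpha F''(\vi)f^2\big)dy}{\int_0^1\big(\int_0^yf\big)^2dy}:\ 0\neq f\in H^1(0,1),\ \int_0^1f=0\right\}.
\end{equation}
It does not depend on $\nu$, $\kappa$, $C_U$ or the periods.

From now on $X=(\bu,\vp)$ denotes the fluctuation about the target. Put $\cM=-\ve\Delta+\alpha F''(\vi)$. Let $\mathbb P$ be the Leray projection onto the space $L^2_\sigma$ of divergence-free fields with $v=0$ at the walls. After gradients are absorbed in the pressure, \eqref{sys} becomes
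\begin{equation}\label{eq}
X_t=\bA X+Q(X,X)+\mathcal C(X),\qquad X(0)=X^o=(\bu^o,\vp^o),
\end{equation}
with the boundary conditions \eqref{bc}. Here $Q$ is symmetric and bilinear, and
\begin{align*}
\bA X&=\big(\mathbb P[\nu\Delta\bu-U\bu_x-U'v\,e_1+\kappa\vi'(\cM\vp)e_2],\ \ \rho_0\Delta\cM\vp-U\vp_x-\vi'v\big),\\
Q(X,X)&=\big(-\mathbb P\dv(\bu\otimes\bu+\ve\kappa\nabla\vp\otimes\nabla\vp),\ \ -\bu\cdot\nabla\vp+3\rho_0\alpha\Delta(\vi\vp^2)\big),\\
\mathcal C(X)&=\big(0,\ \rho_0\alpha\Delta(\vp^3)\big).
\end{align*}
We set $\|X\|=\|\bu\|_{H^1}+\|\vp\|_{H^2}$ and
\begin{gather*}
V=\{X\in (L^2_\sigma\cap H^1)\times H^2:\ \bu=0,\ \vp_y=0\text{ at the walls}\},\\
\mathcal X_T=H^1(0,T;L^2_\sigma\times L^2)\cap L^2(0,T;H^2\times H^4)\subset C([0,T];H^1\times H^2).
\end{gather*}
A global strong solution is one that belongs to $\mathcal X_T$ for every $T$. By a \emph{control} we mean a triple $\bg=(\bS,\Theta,J)$ in which $\bS$ is a trigonometric polynomial in $x'$, and $\Theta$, $J$ and the coefficients of $\bS$ belong to $C_c^\infty(0,\infty)$.

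Our feedback is built from a period $T$, real linear functionals $\Omega_1,\dots,\Omega_N$ continuous on $L^2$, and real controls $\bh_j^\pm,\bg_j^\pm$ supported in $(0,T)$. For $nT\le t<(n+1)T$, $n=0,1,\dots$, it reads
\begin{equation}\label{fb}
(\bS,\Theta,J)(t)=\sum_{j=1}^N\Big(|\Omega_j(X(nT))|^{1/2}\,\bh_j^{\pm}(t-nT)+|\Omega_j(X(nT))|\,\bg_j^{\pm}(t-nT)\Big),
\end{equation}
where, in the $j$-th term, $\pm$ is the sign of $\Omega_j(X(nT))$.

\begin{theorem}\label{t1}
Let $\vi$ be a nonconstant solution of \eqref{prof} with $\gamma_0>0$, and let $0<\beta<\gamma_0$. There exist a feedback \eqref{fb} with $\Theta\equiv J\equiv0$ and constants $\delta,C>0$ with the following property. For every $X^o\in V$ with $\|X^o\|\le\delta$ and $\int_{\mathcal O}\vp^o=0$, the closed-loop system \eqref{eq}, \eqref{bc}, \eqref{fb} has a unique global strong solution, and
\begin{equation}\label{decay}
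\|X(t)\|\le Ce^{-\beta t}\|X^o\|^{1/2},\qquad t\ge0 .
\end{equation}
\end{theorem}

The condition on $\vp^o$ is necessary, because mass is conserved when $\Theta=J=0$. The two spatially uniform inputs remove both this condition and the restrictions involving $\gamma_0$.

\begin{theorem}\label{t2}
Let $\vi$ be any nonconstant solution of \eqref{prof}, and let $\beta>0$ be arbitrary. There exist a feedback \eqref{fb}, using $\bS$, $\Theta$ and $J$, and constants $\delta,C>0$ such that, for every $X^o\in V$ with $\|X^o\|\le\delta$, the closed-loop system has a unique global strong solution, and it satisfies \eqref{decay}.
\end{theorem}

The next statement shows that Theorem \ref{t1} always applies to the two-layer configuration that motivates \cite{M}. It also shows that the theorem cannot be obtained by stabilizing the linearization.

\begin{proposition}\label{p}
Let $\alpha>\pi^2\ve$, and let $\vi$ be the strictly increasing solution of \eqref{prof} with zero right-hand side. Then $\gamma_0>0$. Suppose in addition that
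\begin{equation}\label{wide}
\ve(2\pi/L_z)^2<\alpha\big(1-\vi(1)^2\big)^2 ,
\end{equation}
which holds for all large $L_z$, and for $L_z=2\pi$ if $\alpha\le15\ve$. Then, with $\Theta=J=0$, streamwise velocities on both walls cannot stabilize the linearized system. Nor can they give \eqref{decay}, for all small data of zero mass and some $\beta>0$, with an exponent larger than $1/2$.
\end{proposition}

The proposition concerns the exact linearization, not the averaged system of \cite{M}. Our theorems are local and do not cover constant profiles. We do not know whether $\bS$ alone can give rates above $\gamma_0$, or stabilize a profile with $\gamma_0\le0$.

The proof runs as follows. After Fourier decomposition, only finitely many modes need to be controlled. We apply two short waves at the wall, with wave vectors $-k$ and $k+m$. Each is strongly damped, but their quadratic interaction forces the long wave $m$, as in steady streaming \cite{R}. We test this force against a dual eigenvector and let $|k|\to\infty$. Together with the linear wall term, the expansion detects the first nonzero Cauchy datum of the eigenvector at the wall, even when that datum belongs to the concentration. This unique continuation property, Lemma \ref{uc}, is the main new step.

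The use of quadratic terms to reach directions missed by the linearization is the power series method of Coron and Cr\'epeau \cite{CC}; for Fourier modes of a fluid, see also Agrachev and Sarychev \cite{AS}. Chowdhury and Ervedoza \cite{CE} used it for open-loop stabilization of a single fluid in a plane channel, where the missing mode is the mean flow. We take the idea of a time-periodic feedback with square-root amplitudes from Coron, Rivas and Xiang \cite{CRX}. The reduction to dual eigenvectors is the Fattorini--Hautus argument, see \cite{BT}.

\section{Fourier decomposition of the linearized system}

Let $H=L^2_\sigma\times L^2$, complexified when needed, and
\[
\mathcal D(\bA)=\{X\in V\cap(H^2\times H^4):\ (\Delta\vp)_y=0\text{ at the walls}\}.
\]
Since $\vi'$ vanishes at the walls, $(\cM\vp)_y=0$ there for $X\in\mathcal D(\bA)$. We expand in the modes $e^{\ii\xi\cdot x'}$, where $\xi=(\xi_1,\xi_3)$ lies in the lattice $\frac{2\pi}{L_x}\mathbb Z\times\frac{2\pi}{L_z}\mathbb Z$. The operator $\bA$ preserves each mode.

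\begin{lemma}\label{sg}
The operator $\bA$ has compact resolvent and generates an analytic semigroup on $H$. For every $\sigma>0$ there are $K_0$ and $C$ such that $\|e^{t\bA}X\|\le Ce^{-\sigma t}\|X\|$ whenever $X\in V$ contains only modes with $|\xi|\ge K_0$.
\end{lemma}

\begin{proof}
The operator $\operatorname{diag}(\nu\mathbb P\Delta,-\rho_0\ve\Delta^2)$ on $\mathcal D(\bA)$ is self-adjoint and nonpositive, with compact resolvent and form domain $V$. It differs from $\bA$ by an operator bounded from $V$ to $H$. This gives the first assertion, and $[H,\mathcal D(\bA)]_{1/2}=V$. Integration by parts and Young's inequality give
\[
\Re(\bA X,X)_{L^2}\le-\nu\|\nabla\bu\|_{L^2}^2-\tfrac12\rho_0\ve\|\Delta\vp\|_{L^2}^2+C\|X\|_{L^2}^2 .
\]
On the modes $|\xi|\ge K_0$ we have $\|\nabla\bu\|_{L^2}\ge K_0\|\bu\|_{L^2}$ and $\|\Delta\vp\|_{L^2}\ge K_0^2\|\vp\|_{L^2}$. The decay in $H$ follows for large $K_0$, and analytic smoothing transfers it to $V$.
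\end{proof}

An analytic semigroup on a Hilbert space has maximal $L^2$ regularity \cite{dS}. Thus $X^o\mapsto e^{t\bA}X^o$ is bounded from $V$ to $\mathcal X_T$, and
\[
(\mathcal K f)(t)=\int_0^te^{(t-s)\bA}f(s)\,ds
\]
is bounded from $L^2(0,T;H)$ to $\mathcal X_T$. The wall velocity $e^{\ii\xi\cdot x'}$ has the divergence-free lifting $(h',-\ii\xi_1h,0)e^{\ii\xi\cdot x'}$, where $h=y(1-y)^2$. The inputs $\Theta,J$ are lifted by polynomials in $y$. Hence, for each control $\bg$, the problem $X_t=\bA X$, $X(0)=0$, with boundary data $\bg$ has a unique strong solution, which we denote by $X_\bg$.

\begin{lemma}\label{exp}
Fix $T>0$ and a finite-dimensional space of controls, with a norm $|\cdot|$. If $X^o\in V$, $\bg$ lies in that space, and $\varrho=\|X^o\|+|\bg|$ is small enough, then \eqref{eq}, \eqref{bc} has a unique solution in $\mathcal X_T$. In the norm of $\mathcal X_T$,
\[
X=X^{\rm lin}+\mathcal KQ(X^{\rm lin},X^{\rm lin})+O(\varrho^3),\qquad X^{\rm lin}=e^{t\bA}X^o+X_\bg=O(\varrho).
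\]
\end{lemma}

\begin{proof}
The space $H^2$ is an algebra. Using this, H\"older's inequality in $L^6\times L^3$ and interpolation, we get
\[
\|Q(X,\tilde X)\|_{L^2}\le C\|X\|\,\|\tilde X\|^{1/2}\|\tilde X\|_{H^2\times H^4}^{1/2}+C\|\tilde X\|\,\|X\|^{1/2}\|X\|_{H^2\times H^4}^{1/2},
\]
and $\mathcal C$ is a bounded cubic map from $H^1\times H^2$ to $H$. So $Q$ and $\mathcal C$ are bounded multilinear maps from $\mathcal X_T$ to $L^2(0,T;H)$. The equation $X=X^{\rm lin}+\mathcal K(Q(X,X)+\mathcal C(X))$ is solved by contraction in a ball of radius $O(\varrho)$, and one substitution gives the expansion. On a short interval of length $\tau$ the same bounds carry a factor $\tau^{1/4}$, which gives uniqueness in all of $\mathcal X_T$.
\end{proof}

We prove the two theorems together. For Theorem \ref{t1}, all controls have $\Theta=J=0$, and all spaces are restricted by $\int_{\mathcal O}\vp=0$. This constraint is respected by $\bA$, $Q$ and $\mathcal C$.

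Choose $\beta_1>\beta$ such that no eigenvalue of $\bA$ has real part $-\beta_1$; for Theorem \ref{t1} take also $\beta_1<\gamma_0$. Let $\Pi$ be the spectral projection for the eigenvalues with $\Re\lambda>-\beta_1$. Its range is finite-dimensional and splits into Fourier modes, $\cE=\bigoplus_{|m|\le M}\cE_m$. For some $\Lambda\ge0$ and all $t\ge0$, in the operator norm of $V$,
\begin{equation}\label{dich}
\|e^{t\bA}(I-\Pi)\|\le Ce^{-\beta_1t},\qquad\|e^{t\bA}\Pi\|\le Ce^{\Lambda t},\qquad\|e^{-t\bA}\Pi\|\le Ce^{\beta_1t}.
\end{equation}
We fix $\sigma:=\Lambda+3\beta_1$, and take $K_0>2M$ as in Lemma \ref{sg} for this $\sigma$.

On the mode $m=0$ we have $v=0$, and $\bA$ acts separately on the other components, as $\nu u''$, $\nu w''$ and $\rho_0(\cM\vp)''$. Accordingly, $\cE_0=\cE_0^u\oplus\cE_0^w\oplus\cE_0^\vp$. Suppose that $\lambda\vp=\rho_0(\cM\vp)''$ and that $\vp\ne0$ has mean zero. Integrating once and testing with $\int_0^y\bar\vp$, we get $\lambda\le-\gamma_0$. Therefore
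\begin{equation}\label{nophi}
\cE_0^\vp=\{0\}\quad\text{in the setting of Theorem \ref{t1}.}
\end{equation}

We use the bilinear pairing $\langle X,\Psi\rangle=(L_xL_z)^{-1}\int_{\mathcal O}(\bu\cdot\psi+\vp\Phi)$, where $\Psi=(\psi,\Phi)$. The coordinates of $\Pi X$ are pairings of $X$ with root vectors of the transpose of $\bA$. These vectors belong to $\mathcal D(\bA)$ and are smooth. To see this, test their equation first with $(\bu,0)$ and then with $(0,\vp)$, and use the regularity of the Stokes and Neumann problems. The expression defining $Q$, before $\mathbb P$ is applied, is bounded in $L^1$ by the product of the norms of its arguments. Hence
\begin{equation}\label{PiQ}
\|\Pi Q(X,\tilde X)\|\le C\|X\|\,\|\tilde X\| .
\end{equation}

An eigenvector of the transpose of $\bA|_{\cE_m}$, with eigenvalue $\lambda$, is represented by $\Psi=(\psi,\Phi)(y)e^{-\ii m\cdot x'}\ne0$, where
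\begin{equation}\label{dual}
\left\{\begin{array}{l}
\lambda\psi=\nu\Delta\psi+U\psi_x-(U'\psi_1+\vi'\Phi)e_2-\nabla p^*,\qquad\dv\psi=0,\\[2pt]
\lambda\Phi=U\Phi_x+\cM(\rho_0\Delta\Phi+\kappa\vi'\psi_2),\\[2pt]
\psi=0,\quad\Phi'=\Phi'''=0\quad\text{at }y=0,1 .
\end{array}\right.
\end{equation}
We call $\Psi$ a \emph{dual eigenvector of level $m$}.

The \emph{linear response} of a control is
\[
\ell(\bg):=e^{-t\bA}\Pi X_\bg(t)\in\cE ,
\]
for any $t$ beyond the support of $\bg$; it does not depend on such $t$. Let $\bS_m$ be the $m$-th Fourier coefficient of $\bS$. Green's formula gives
\begin{equation}\label{green}
\begin{aligned}
\langle\ell(\bg),\Psi\rangle=\int_0^\infty e^{-\lambda t}\Big\{&\nu\psi_1'(0)\bS_m\\
&+\mathbf 1_{\{m=0\}}\,\rho_0\big[\ve\Theta\,\Phi''(0)+\big(\ve J-\alpha F''(\vi(0))\Theta\big)\Phi(0)\big]\Big\}dt .
\end{aligned}
\end{equation}

A control $\bh=(\bS,0,0)$ is called \emph{high} if all its wave vectors satisfy $|\xi|\ge K_0$. Then $\Pi X_\bh=0$ and $\|X_\bh(t)\|\le C_\bh e^{-\sigma t}$. By \eqref{dich} and \eqref{PiQ}, its \emph{quadratic response}
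\[
q(\bh):=\int_0^\infty e^{-t\bA}\Pi Q(X_\bh,X_\bh)\,dt\in\cE
\]
is well defined. We show next that the two kinds of response together fill $\cE$.

\section{Quadratic interaction of short wall waves}

For $|\xi|\ge K_0$ and $\Re s>-\sigma$, let $W_\xi(s)=(\bu,\vp)(y)e^{\ii\xi\cdot x'}$ be the solution of $sW=\bA W$ with $\bu(0)=e_1$ and all other boundary data zero. It exists and is unique by Lemma \ref{sg}. Write
\[
a=|\xi|,\qquad\xi=a(c,d),\qquad Y=ay,\qquad D=\frac{d}{dY},\qquad L=1-D^2,
\]
and put $|h|_n=\|e^{Y/2}h\|_{H^n(0,a)}$. Primes still denote derivatives in $y$. Let $G$ be the decaying solution of
\[
L^2G=Y^2e^{-Y}\ \text{ on }(0,\infty),\qquad DG(0)=D^3G(0)=0.
\]
It is a real polynomial times $e^{-Y}$, and
\begin{equation}\label{Gpos}
G_*:=\int_0^\infty GY^2e^{-Y}dY=\int_0^\infty(LG)^2dY>0 .
\end{equation}

\begin{lemma}\label{wave}
Fix $s$. As $a\to\infty$, uniformly in $(c,d)$, the components of $W_\xi(s)$ satisfy
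\begin{align}
\big|\bu-(1-c^2Y,\,-\ii cY,\,-cdY)e^{-Y}\big|_0&=O(a^{-2}),\label{w1}\\
\Big|a^5\vp-\frac{\ii c\,\vi''(0)}{\rho_0\ve}\,G\Big|_4&=O(a^{-1}),\label{w2}\\
\Big\|w+\ii dv+\frac{\ii C_Uc^2d}{\nu a^2}\Big(\frac{Y^2}4+\frac Y2\Big)e^{-Y}\Big\|_{L^2(0,a)}&=O(a^{-3}).\label{w3}
\end{align}
\end{lemma}

\begin{proof}
Write the pressure as $\nu aP$, and set
\[
\cL=L+\frac{s+\ii acU}{\nu a^2},\qquad\cM_a=\ve L+\frac{\alpha F''(\vi)}{a^2},\qquad f=\frac\kappa\nu\,\vi'\cM_a\vp .
\]
The velocity equations are
\begin{equation}\label{mom}
\cL u+\frac{U'v}{\nu a^2}+\ii cP=0,\quad\cL v+DP=f,\quad\cL w+\ii dP=0,\quad cu+dw=\ii Dv .
\end{equation}
They give $P=-\cL Dv+\ii cU'v/(\nu a^2)$. With $\tau=cw-du$, we obtain
\begin{equation}\label{os}
\left\{\begin{array}{l}
\cL Lv+\ii\nu^{-1}a^{-3}cU''v=f,\qquad\cL\tau=\nu^{-1}a^{-2}dU'v,\\[2pt]
\rho_0L\cM_a\vp+a^{-4}(s+\ii acU)\vp=-a^{-4}\vi'v .
\end{array}\right.
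\end{equation}
Here $Dv(0)=-\ii c$ and $\tau(0)=-d$. The other values of $v,Dv,\tau,D\vp,D^3\vp$ at $Y=0,a$ are zero.

\smallskip
\noindent\textbf{Step I.} Let $g=e^{Y/2}h$. If $h$ satisfies Dirichlet or Neumann conditions, then
\[
\Re\int_0^a(Lh)\bar h\,e^YdY=\int_0^a\big(|Dg|^2+\tfrac34|g|^2\big)dY .
\]
If $h=Dh=0$ at both ends, then
\[
\Re\int_0^a(L^2h)\bar h\,e^YdY=\int_0^a\big(|D^2g|^2+\tfrac12|Dg|^2+\tfrac9{16}|g|^2\big)dY .
\]
The remaining derivatives are bounded from the equations and by interpolation. So $|h|_2\le C|Lh|_0$ in the first case and $|h|_4\le C|L^2h|_0$ in the second, with $C$ independent of $a\ge1$. The latter bound also holds when $Dh=D^3h=0$ at both ends, by two applications of the Neumann estimate.

In the unknowns $(v,\tau,a^2\vp)$, the operator in \eqref{os} is $\operatorname{diag}(L^2,L,\rho_0\ve L^2)$ plus an operator of norm $O(a^{-1})$ from weighted $H^4\times H^2\times H^4$ to weighted $L^2$. With homogeneous boundary conditions, its inverse is therefore uniformly bounded for large $a$.

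\smallskip
\noindent\textbf{Step II.} Let $v_0=-\ii cYe^{-Y}$ and $\tau_0=-de^{-Y}$. Then $L^2v_0=L\tau_0=0$, and the boundary conditions at $Y=0$ hold. Cutting off on $(a-1,a)$ causes exponentially small errors. Since $|aU|\le C_UY$, the triple $(v_0,\tau_0,0)$ leaves a residual $O(a^{-2})$ in the system for $(v,\tau,a^2\vp)$. Step I gives
\[
|v-v_0|_4+|\tau-\tau_0|_2+|a^2\vp|_4=O(a^{-2}).
\]
As $u=\ii cDv-d\tau$ and $w=\ii dDv+c\tau$, this proves \eqref{w1}. It also gives $|f|_2=O(a^{-4})$ and
\[
\big|-a\vi'v-\ii c\,\vi''(0)Y^2e^{-Y}\big|_0=O(a^{-1}).
\]
Multiplying the last equation of \eqref{os} by $a^5$ and using Step I again, we get \eqref{w2}.

\smallskip
\noindent\textbf{Step III.} In this step errors are measured in $L^2(0,a)$. The divergence of \eqref{mom} gives
\[
LP=\frac{2\ii cU'v}{\nu a^2}-Df=\frac{2C_Uc^2}{\nu a^2}\,Ye^{-Y}+O(a^{-3}).
\]
Put $r=(1+D)P$, so that $(1-D)r=LP$. The formula for $P$ and the relation $DP=f-\cL v$ show that $|r|_1\le C$. Hence $|r(a)|\le Ce^{-a/2}$, and
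\[
r(Y)=e^{Y-a}r(a)+\int_Y^ae^{Y-\tilde Y}(LP)(\tilde Y)\,d\tilde Y=\frac{C_Uc^2}{\nu a^2}\Big(Y+\frac12\Big)e^{-Y}+O(a^{-3}).
\]
The function $\chi=w+\ii dv$ vanishes at both ends and solves $\cL\chi=-\ii d\,r+\ii d\,f$. By \eqref{w1}, $\chi=O(a^{-2})$, so $(\cL-L)\chi=O(a^{-3})$. Since $L[(Y^2/4+Y/2)e^{-Y}]=(Y+\frac12)e^{-Y}$, estimate \eqref{w3} follows.
\end{proof}

For a dual eigenvector $\Psi$ of level $m$ with eigenvalue $\lambda$, and a lattice vector $k$ with $|k|\ge K_0+M$, define
\[
I(k):=2\big\langle Q\big(W_{k+m}(\lambda/2),W_{-k}(\lambda/2)\big),\Psi\big\rangle .
\]
The next lemma takes the place of the linear unique continuation property, which can fail.

\begin{lemma}\label{uc}
Assume either that $m\neq0$ and $\psi_1'(0)=0$, or that $m=0$, $\psi=(0,0,\psi_3)$ and $\Phi=0$. Then there are arbitrarily large $k$ with $I(k)\neq0$.
\end{lemma}

\begin{proof}
Let $k\to\infty$ along a lattice ray with unit direction $\hat k=(c,d)$. Put $\theta=1/|k|$ and $Y=y/\theta$. Denote the profiles of $W_{k+m}(\lambda/2)$ and $W_{-k}(\lambda/2)$ by $(\bu^1,\vp^1)$ and $(\bu^2,\vp^2)$.

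We integrate by parts in $I(k)$. There are no boundary terms, because $\psi$, $\Phi'$, $\vi'$, $v^1$, $v^2$, $\vp^1_y$ and $\vp^2_y$ vanish at the walls. By \eqref{w2}, the terms containing both $\vp^1$ and $\vp^2$ are $O(\theta^9)$. Thus, with $\nabla=(-\ii m_1,\partial_y,-\ii m_3)$ and $\Sigma=\bu^1\otimes\bu^2+\bu^2\otimes\bu^1$,
\begin{equation}\label{split}
\begin{gathered}
I(k)=I_1+I_2+O(\theta^9),\\
I_1=\int_0^1\Sigma:\nabla\psi\,dy,\qquad I_2=\int_0^1(\vp^1\bu^2+\vp^2\bu^1)\cdot\nabla\Phi\,dy=O(\theta^6).
\end{gathered}
\end{equation}

We first compute $I_1$. The index $h$ denotes the horizontal components $1,3$. The leading profile in \eqref{w1} has horizontal part $e^{-|\xi|y}(e_1-y\xi_1\xi/|\xi|)$ and normal part $-\ii\xi_1ye^{-|\xi|y}$. For these profiles, $\Sigma_{h2}$ equals exactly
\[
-\ii ye^{-(|k|+|k+m|)y}\Big[m_1e_1+yk_1(k_1+m_1)\Big(\frac{k+m}{|k+m|}-\hat k\Big)\Big].
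\]
Set $\tilde m=m-(m\cdot\hat k)\hat k$. By \eqref{w1}, with errors in $L^1(e^{Y/2}dY)$,
\begin{align*}
\Sigma_{h2}&=-\ii\theta Ye^{-2Y}(m_1e_1+c^2Y\tilde m)+O(\theta^2),\\
\Sigma_{22}&=2c^2Y^2e^{-2Y}+O(\theta),\\
\Sigma_{hh}&=2e^{-2Y}(e_1-cY\hat k)\otimes(e_1-cY\hat k)+O(\theta).
\end{align*}
Suppose that $\psi_h=by^j+O(y^{j+1})$, with $j\ge1$ and $b=(b_1,b_3)\in\mathbb C^2$. We have $\psi_2'=\ii m\cdot\psi_h$ and
\[
\Sigma:\nabla\psi=\Sigma_{h2}\cdot(\psi_h'-\ii m\psi_2)+\Sigma_{22}\psi_2'-\ii m\cdot\Sigma_{hh}\psi_h .
\]
Up to $O(\theta^{j+1})$ in $L^1(dY)$, this is $\ii\theta^jY^je^{-2Y}$ times
\[
-j\big(m_1b_1+c^2Y\,\tilde m\cdot b\big)+2c^2Y^2\,m\cdot b-2\big(m_1-cY\,m\cdot\hat k\big)\big(b_1-cY\,b\cdot\hat k\big).
\]
Using $dy=\theta\,dY$ and $\int_0^\infty Y^ne^{-2Y}dY=n!/2^{n+1}$, we find
\begin{equation}\label{I1}
\begin{gathered}
I_1=\ii\,\frac{j!}{2^{j+1}}\,\Gamma\,\theta^{j+1}+O(\theta^{j+2}),\\
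\Gamma=(j+1)\big[c\,(m_1\,b\cdot\hat k+b_1\,m\cdot\hat k)+c^2\,\tilde m\cdot b\big]-(j+2)m_1b_1 .
\end{gathered}
\end{equation}

\smallskip
\noindent\textbf{1. The case $m\neq0$ and $\psi_3'(0)\neq0$.} Here $j=1$, $b_1=0$ and $b_3\neq0$, so that $\Gamma=2b_3c\,(m_1d^3+m_3c^3)$. This vanishes on at most two lines of directions. Along any other lattice ray, \eqref{split} and \eqref{I1} give $I(k)\neq0$ for large $k$.

\smallskip
\noindent\textbf{2. The case $m\neq0$ and $\psi_3'(0)=0$.} Put $\Delta_m=\partial_y^2-|m|^2$. By \eqref{dual}, the function $\zeta=m_3\psi_1-m_1\psi_3$ solves $\nu\Delta_m\zeta=(\lambda+\ii m_1U)\zeta$, with $\zeta(0)=\zeta'(0)=0$. Hence $\zeta\equiv0$. With $Z=\psi_2$, it follows that $\psi_h=-\ii mZ'/|m|^2$, and so $Z(0)=Z'(0)=Z''(0)=0$. Eliminating the pressure from \eqref{dual} gives
\begin{equation}\label{Z}
\nu\Delta_m^2Z-(\lambda+\ii m_1U)\Delta_mZ-2\ii m_1U'Z'+|m|^2\vi'\Phi=0 .
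\end{equation}
Together with the equation for $\Phi$, this is a regular linear system of two fourth-order equations. Since $\Psi\ne0$ and $\Phi'(0)=\Phi'''(0)=0$, at least one of $Z'''(0)$, $\Phi(0)$, $\Phi''(0)$ is nonzero.

Take $\hat k=(1,0)$. If $Z'=|m|^2b_0y^j+O(y^{j+1})$, then $b=-\ii b_0m$, and \eqref{I1} becomes
\begin{equation}\label{I1b}
I_1=\frac{j!}{2^{j+1}}\,b_0\big(jm_1^2+(j+1)m_3^2\big)\theta^{j+1}+O(\theta^{j+2}).
\end{equation}

\textbf{Case a).} If $Z'''(0)\neq0$, then $j=2$ and $b_0\neq0$, so $I_1$ dominates in \eqref{split}.

\textbf{Case b).} If $Z'''(0)=0$ and $\Phi(0)\neq0$, then \eqref{Z} gives $Z^{(4)}(0)=0$ and $\nu Z^{(5)}(0)=-|m|^2\vi''(0)\Phi(0)$. By \eqref{nd}, $j=4$ and $b_0\neq0$. Thus $I_1$ has exact order $\theta^5$ and again dominates.

\textbf{Case c).} Otherwise $Z'''(0)=0$ and $\Phi=\Phi_2y^2+O(y^3)$, with $\Phi_2\neq0$. Comparing Taylor coefficients in \eqref{Z}, we get
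\[
Z=-\frac{|m|^2\vi''(0)\Phi_2}{840\,\nu}\,y^7+O(y^8),\qquad\text{so}\quad j=6,\quad b_0=-\frac{\vi''(0)\Phi_2}{120\,\nu}.
\]
Now $I_1$ and $I_2$ have the same order, and we need the leading term of $I_2$. The horizontal derivatives of $\Phi$ contribute $O(\theta^8)$. The two waves have first direction cosines $1+O(\theta^2)$ and $-1$, so \eqref{w1} and \eqref{w2} give
\[
\vp^1v^2+\vp^2v^1=-\frac{2\vi''(0)}{\rho_0\ve}\,\theta^5\,GYe^{-Y}+O(\theta^6).
\]
We multiply by $\Phi'=2\Phi_2\theta Y+O(\theta^2Y^2)$, integrate, and add \eqref{I1b}:
\[
I(k)=-\vi''(0)\Phi_2\Big[\frac{3(6m_1^2+7m_3^2)}{64\,\nu}+\frac{4G_*}{\rho_0\ve}\Big]\theta^7+O(\theta^8).
\]
By \eqref{Gpos}, both terms in the bracket are positive. Hence $I(k)\neq0$ for large $k$.

\smallskip
\noindent\textbf{3. The case $m=0$.} Here $\psi_3$ is a Dirichlet eigenfunction of $\nu\partial_y^2$, so $\lambda$ is real and $\psi_3'(0)\neq0$. The two waves are complex conjugates, and $\Sigma_{32}=2\Re(w\bar v)=2\Re\big((w+\ii dv)\bar v\big)$, where $v,w$ belong to $W_k(\lambda/2)$. By \eqref{w1} and \eqref{w3},
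\[
I(k)=\frac{2C_Uc^3d}{\nu}\,\psi_3'(0)\,\theta^3\int_0^\infty\Big(\frac{Y^3}4+\frac{Y^2}2\Big)e^{-2Y}dY+O(\theta^4).
\]
It suffices to take a lattice ray with $cd\neq0$.
\end{proof}

Two high controls are called \emph{separated} if $\big||\xi|-|\tilde\xi|\big|>M$ for every wave vector $\xi$ of the first and $\tilde\xi$ of the second. Their cross terms in $Q$ are then annihilated by $\Pi$. So $q$ is additive on pairwise separated controls.

\begin{lemma}\label{onto}
For every real $E\in\cE$ and every $K\ge K_0$, there are a real high control $\bh$, with all wave vectors of length at least $K$, and a real control $\bg$ such that $q(\bh)+\ell(\bg)=E$.
\end{lemma}

\begin{proof}
Let $|m|\le M$, $|k|\ge K+M$ and $f_1,f_2\in C_c^\infty((0,\infty);\mathbb C)$. Let $X^1,X^2$ be the linear solutions, starting from zero, for the wall velocities $f_1e^{\ii(k+m)\cdot x'}$ and $f_2e^{-\ii k\cdot x'}$. Set
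\[
\cB_m(f_1,f_2;k)=2\int_0^\infty e^{-t\bA}\Pi Q(X^1,X^2)\,dt\in\cE_m .
\]
Let $\bh_1,\bh_2$ be twice the real parts of these two wall velocities. We call such controls single waves. Since $\Pi$ annihilates the modes $\pm2k$, $\pm2(k+m)$ and $\pm(2k+m)$,
\begin{equation}\label{pair}
q(\bh_1+\bh_2)=2\Re\,\cB_m(f_1,f_2;k)+q(\bh_1)+q(\bh_2),\qquad q(\bh_1),\,q(\bh_2)\in\cE_0 .
\end{equation}

\noindent\textbf{Step I.} Suppose that a dual eigenvector $\Psi$ of level $m$ annihilates $\cB_m(f_1,f_2;k)$ for all $f_1,f_2$. We claim that $I(k)=0$. For $\Re s>-\sigma$, the Laplace transforms of $X^1$ and $X^2$ are $\hat f_1(s)W_{k+m}(s)$ and $\hat f_2(s)W_{-k}(s)$. With $s_\pm=\lambda/2\pm\ii\omega$, Parseval's identity gives
\[
\int_{\mathbb R}\hat f_1(s_+)\hat f_2(s_-)\big\langle Q\big(W_{k+m}(s_+),W_{-k}(s_-)\big),\Psi\big\rangle\,d\omega=0 .
\]
The integrand is continuous. It is integrable by \eqref{PiQ} and Plancherel's theorem. Delaying $f_1$ by $t_1\ge0$ and $f_2$ by $t_2\ge0$ multiplies it by a nonzero constant times $e^{-\ii\omega(t_1-t_2)}$. So its Fourier transform vanishes, and the integrand is identically zero. Taking $\omega=0$ and $\hat f_1(\lambda/2)\hat f_2(\lambda/2)\neq0$ proves the claim.

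\smallskip
\noindent\textbf{Step II.} For every $K'\ge K+M$, the following hold over $\mathbb C$.
\begin{itemize}
\item[(i)] If $m\neq0$, the vectors $\ell(fe^{\ii m\cdot x'},0,0)$ and $\cB_m(f_1,f_2;k)$, $|k|\ge K'$, span $\cE_m$.
\item[(ii)] The $w$-components of the vectors $\cB_0(f_1,f_2;k)$, $|k|\ge K'$, span $\cE_0^w$.
\item[(iii)] The vectors $\ell(\bg)$, with $\bg$ independent of $x'$, fill $\cE_0^u\oplus\cE_0^\vp$.
\end{itemize}
Indeed, delaying all inputs by $t\ge0$ multiplies each response by $e^{-t\bA}$. So each span is invariant under $\bA$. If it were a proper subspace, its annihilator would contain a dual eigenvector.

In (i), formula \eqref{green} would give $\psi_1'(0)=0$, and Step I would contradict Lemma \ref{uc}. In (ii), Step I contradicts Lemma \ref{uc} directly. In (iii), \eqref{green} gives $\psi_1'(0)=0$, and so $\psi_1\equiv0$. By \eqref{nophi} this settles the case of Theorem \ref{t1}. For Theorem \ref{t2}, \eqref{green} also gives $\Phi(0)=\Phi''(0)=0$. All Cauchy data of $\Phi$ then vanish, so $\Phi\equiv0$.

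\smallskip
\noindent\textbf{Step III.} By (i), the real part of $\bigoplus_{m\neq0}\cE_m$ has a basis made of linear responses of real controls and of vectors $2\Re\,\cB_m(f_1,f_2;k)$. Since $K'$ is arbitrary, we may choose this basis one vector at a time, with each new pair of waves separated from the previous pairs. Real coefficients can be absorbed in $f_1$. By \eqref{pair} and additivity, we obtain $\bh$ and $\bg$ such that $E-q(\bh)-\ell(\bg)\in\cE_0$.

When $m=0$, the sum $\bh_1+\bh_2$ in \eqref{pair} is itself a single wave. So, by (ii), the real part of $\cE_0^w$ has a basis made of $w$-components of quadratic responses of single waves. We choose these waves separated from one another and from $\bh$. Multiplying a wave by a real number multiplies its response by the square of that number. The symmetry $(z,w)\mapsto(-z,-w)$ of \eqref{eq} shows that reflecting a wave in $z$ reverses the sign of the $w$-component of its response. Thus every real coefficient can be realized. Adding such waves to $\bh$, we achieve $E-q(\bh)-\ell(\bg)\in\cE_0^u\oplus\cE_0^\vp$. By (iii), this remainder is removed by adding a spatially uniform control to $\bg$.
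\end{proof}

\section{Stability of the closed-loop system}

\noindent\textit{\textbf{Proof of Theorems \ref{t1} and \ref{t2}.}} Let $E_1,\dots,E_N$ be a real basis of $\cE$, and define $\Omega_j$ by $\Pi X=\sum_j\Omega_j(X)E_j$. Applying Lemma \ref{onto} repeatedly, with increasing $K$, we find pairwise separated high controls $\bh_j^\pm$ and controls $\bg_j^\pm$ such that
\[
q(\bh_j^\pm)+\ell(\bg_j^\pm)=\mp E_j .
\]
All of them are supported in some interval $(0,T_0)$. Let $T\ge T_0$. Below, $C$ denotes constants independent of $T$, while $C_T$ and $O_T$ may depend on $T$.

On $[0,T]$ the feedback \eqref{fb} is $\bh+\bg$, where $\bh=\sum_j|\Omega_j(X^o)|^{1/2}\bh_j^\pm$ and $\bg=\sum_j|\Omega_j(X^o)|\,\bg_j^\pm$. By separation,
\begin{equation}\label{cancel}
q(\bh)+\ell(\bg)=-\Pi X^o .
\end{equation}
For $X\in V$, introduce the gauge
\[
[X]:=\|\Pi X\|^{1/2}+e^{(\Lambda+2\beta_1)T}\|(I-\Pi)X\| .
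\]
Write $\eta=\|\Pi X^o\|^{1/2}$, $r=\|(I-\Pi)X^o\|$ and $\varrho=[X^o]$. Assume that $\varrho\le1$ is small enough for Lemma \ref{exp} to apply. Then
\[
X^{\rm lin}=X_1+e^{t\bA}\Pi X^o+X_\bg,\qquad X_1:=e^{t\bA}(I-\Pi)X^o+X_\bh .
\]
We have $\Pi X_1=0$ and $X^{\rm lin}-X_1=O_T(\varrho^2)$ in $\mathcal X_T$. Moreover, for all $t\ge0$,
\begin{equation}\label{X1}
\|X_\bh(t)\|\le Ce^{-\sigma t}\eta,\qquad\|X_1(t)-X_\bh(t)\|\le Ce^{-\beta_1t}r .
\end{equation}
Lemma \ref{exp} therefore gives
\begin{equation}\label{stab}
\|(I-\Pi)X(T)\|\le Ce^{-\beta_1T}r+Ce^{-\sigma T}\eta+C_T\varrho^2 .
\end{equation}
For the other component, Lemma \ref{exp} and \eqref{cancel} give
\begin{align*}
\Pi X(T)&=e^{T\bA}\big(\Pi X^o+\ell(\bg)\big)+\int_0^Te^{(T-t)\bA}\Pi Q(X_1,X_1)\,dt+O_T(\varrho^3)\\
&=\int_0^Te^{(T-t)\bA}\Pi\big[Q(X_1,X_1)-Q(X_\bh,X_\bh)\big]dt\\
&\qquad-\int_T^\infty e^{(T-t)\bA}\Pi Q(X_\bh,X_\bh)\,dt+O_T(\varrho^3).
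\end{align*}
By \eqref{dich}, \eqref{PiQ} and \eqref{X1},
\begin{equation}\label{unst}
\|\Pi X(T)\|\le Ce^{\Lambda T}r(r+\eta)+Ce^{-2\sigma T}\eta^2+C_T\varrho^3\le Ce^{-2\beta_1T}\varrho^2+C_T\varrho^3 ,
\end{equation}
where we used $e^{\Lambda T}r\le e^{-2\beta_1T}\varrho$ and $r+\eta\le\varrho$. Since $\sigma=\Lambda+3\beta_1$, estimates \eqref{stab} and \eqref{unst} yield
\[
[X(T)]\le\big(C_*e^{-\beta_1T}+C_T\varrho^{1/2}\big)[X^o],
\]
with $C_*$ independent of $T$. We first fix $T$ so that $C_*e^{-\beta_1T}\le\frac12e^{-\beta T}$. Then there is $\varrho_0>0$ such that $[X(T)]\le e^{-\beta T}[X^o]$ whenever $[X^o]\le\varrho_0$.

The controls vanish near $t=T$, so $X(T)\in V$. In the setting of Theorem \ref{t1}, $X(T)$ still has zero mass. We may therefore iterate, and we obtain a unique global strong solution with $[X(nT)]\le e^{-\beta nT}[X^o]$. By Lemma \ref{exp}, $\|X(t)\|\le C_T[X(nT)]$ for $nT\le t\le(n+1)T$. Finally, $[X^o]\le C_T\|X^o\|^{1/2}$ when $\|X^o\|\le1$. This proves \eqref{decay} for small $\delta$. \hfill$\Box$

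\bigskip
\noindent\textit{\textbf{Proof of Proposition \ref{p}.}} Put $a=\vi(1)$. Equation \eqref{prof} has the first integral $\ve\vi'^2=2\alpha(F(\vi)-F(a))$. It shows that a strictly increasing solution is odd about $y=\frac12$, that $0<a<1$, and that
\[
\frac12\sqrt{\frac\alpha\ve}=\int_0^{\pi/2}\Big(1-\frac{a^2}2(1+\sin^2t)\Big)^{-1/2}dt .
\]
The right-hand side increases from $\pi/2$ to $\infty$ as $a$ runs over $(0,1)$. So this solution exists, and is unique, exactly when $\alpha>\pi^2\ve$. The integrand is at least $(1-a^2/2)^{-1/2}$, which gives $1-a^2\ge2\pi^2\ve/\alpha-1$. If $\alpha\le15\ve$, then $\alpha(1-a^2)^2/\ve\ge(2\pi^2-15)^2/15>1$. This is \eqref{wide} for $L_z=2\pi$.

\smallskip
\noindent\textbf{Step I.} The stability of monotone profiles is a classical topic (compare \cite{CGS}); we give a direct argument. Consider $\cM$ on $(0,1)$ with Neumann conditions, and let $f_0=1-\vi^2$. The equation and its first integral give
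\begin{equation}\label{ids}
\cM\vi=2\alpha\vi^3,\qquad\cM f_0=-\alpha(1-a^2)^2 .
\end{equation}
By Sturm's theorem and symmetry, the second eigenfunction of $\cM$ is odd about $\frac12$ and vanishes only there. So it may be taken to have the sign of $\vi$. Testing the first identity with it shows that the second eigenvalue is positive.

By the second identity, the quadratic form of $\cM$ is negative at $f_0$, and $f_0$ is orthogonal for this form to every $f$ of mean zero. If the form were nonpositive at such an $f\neq0$, it would be nonpositive on a two-dimensional space. That contradicts the positivity of the second eigenvalue. By compactness, the form is bounded below on mean-zero functions by a positive multiple of $\|f\|_{L^2}^2$. Hence $\gamma_0>0$.

\smallskip
\noindent\textbf{Step II.} Assume \eqref{wide}, and let $m=(0,2\pi/L_z)$. On this mode the linear equations for $(v,w,\vp)$ do not contain $u$, and
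\[
\frac12\frac d{dt}\Big(\|(v,w)\|_{L^2}^2+\kappa(\cM\vp,\vp)_{L^2}\Big)=-\nu\|\nabla(v,w)\|_{L^2}^2-\kappa\rho_0\|\nabla\cM\vp\|_{L^2}^2\le0 .
\]
Since $0<f_0\le1$, \eqref{ids} and \eqref{wide} show that this energy is negative at $(0,0,f_0e^{\ii m\cdot x'})$. The corresponding solution cannot tend to zero. So the subsystem has an eigenvalue with $\Re\lambda\ge0$, and $\bA$ has a dual eigenvector $\Psi$ of level $m$, for this eigenvalue, with $\psi_1\equiv0$.

Streamwise velocities at either wall then contribute nothing to Green's formula for $\Psi$. For the linearized system, $\langle X(t),\Psi\rangle=e^{\lambda t}\langle X^o,\Psi\rangle$ under every such actuation, so it is not stabilizable. For the nonlinear system, as long as $\|X\|\le1$,
\[
\frac d{dt}\langle X,\Psi\rangle=\lambda\langle X,\Psi\rangle+O(\|X\|^2).
\]
Suppose that $\|X(t)\|\le\varrho e^{-\beta t}$ with $\varrho\le1$. Multiplying by $e^{-\lambda t}$ and integrating over $(0,\infty)$ gives $|\langle X^o,\Psi\rangle|\le C\varrho^2$. Choose a real $X_*\in V$ in the modes $\pm m$ with $\langle X_*,\Psi\rangle\neq0$; it has zero mass. For $X^o=\delta X_*$ we obtain $\delta^{1/2}\le C\varrho$. Letting $\delta\to0$ excludes every exponent larger than $1/2$ in \eqref{decay}. \hfill$\Box$

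\end{document}
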